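# Forward-backward splitting with $K$ corrections: the optimal rate $N^{-1+2^{-K-1}}$ for cocoercive monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial and viscosity versions of forward-backward splitting alter the iterate after every step. We determine how often this is needed. Consider solvable monotone inclusions with a cocoercive forward operator in an infinite-dimensional Hilbert space. A deterministic method takes $N$ relaxed or two-stage forward-backward steps, with step sizes in the classical range, and may replace its iterate by an arbitrary point $K$ times. We prove that the best worst-case fixed-point residual, relative to the initial distance from the solution set, is of order $N^{-1+2^{-K-1}}$. The constants are independent of $N$ and $K$. Thus one correction improves the classical rate $N^{-1/2}$ to $N^{-3/4}$, and $\log_2\log_2N+O(1)$ corrections are necessary and sufficient for the optimal order $1/N$. The method attaining these rates only restarts from averages of its own iterates. We also give a strongly convergent viscosity version, and show that the corresponding rate for objective values in composite convex minimization is $1/(N(K+1))$ when $K<N$.

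**Keywords:** forward-backward algorithm; monotone inclusion problem; restarted averaging; viscosity method; oracle complexity

**Mathematics Subject Classification:** 47H05, 47H09, 47J26, 65K05, 90C25

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the problem of finding $x\in\mathcal H$ with

$$0\in Ax+Bx, \tag{1.1}$$

where $A:\mathcal H\to\mathcal H$ is $\mu$-inverse strongly monotone (cocoercive), $B:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $\Omega:=(A+B)^{-1}(0)$ is nonempty. The forward-backward algorithm [1, 2] iterates the map

$$\Gamma_\lambda:=(Id+\lambda B)^{-1}(Id-\lambda A).$$

For fixed $\lambda\in(0,2\mu)$, the residual $\|x-\Gamma_\lambda x\|$ after $N$ steps is $O(N^{-1/2})$, and this exponent is sharp; see [3, 4].

Many variants move the iterate between steps. Halpern [5] pulls it towards an anchor, Moudafi [6] towards its image under a contraction $f$, and Alvarez and Attouch [7] add an inertial term. In 2024, building on Kitkuan et al. [8], Ungchittrakool and Artsawang [9] proved strong convergence, under suitable parameter conditions, of the scheme

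$$\begin{cases} w_k=x_k+\theta_k(x_k-x_{k-1}),\\ z_k=\alpha_kw_k+(1-\alpha_k)\Gamma_{\lambda_k}w_k,\\ y_k=\beta_kw_k+(1-\beta_k)\Gamma_{\lambda_k}z_k,\\ x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k. \end{cases} \tag{1.2}$$

We call the passage from $w_k$ to $y_k$ a *plain step*, and the jump from $y_k$ to $w_{k+1}$ a *correction*. Scheme (1.2) makes one correction for every two forward-backward evaluations. In the experiments of [9], it outperforms a scheme that corrects after each evaluation. This raises the question of how many corrections a fast method needs.

The two extreme cases are understood. Without corrections the rate is $N^{-1/2}$. With a correction at every step, Sabach and Shtern [10], Lieder [11] and Kim [12] obtained the rate $1/N$, and Park and Ryu [13] proved an exactly matching lower bound. Further optimal methods are studied in [14], and $o(1/N)$ rates appear in [15, 16].

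Less is known in between. For affine maps a single average gives the rate $1/N$, since the residual of a mean is then the mean of the residuals; compare [17, Theorem 3.1]. Applegate et al. [18] accelerated primal-dual methods by restarting from averages, under a sharpness condition that holds for linear programs. Luner and Grimmer [19] studied one final averaging or extrapolation of gradient descent. Wu et al. [20] accelerated the extragradient method on biaffine problems through step sizes alone. To our knowledge, no earlier result attains the order $1/N$ for the general problem (1.1) with $o(N)$ corrections.

We propose the following method for $T=\Gamma_\lambda$. Given $x\in\mathcal H$ and integers $n,m\ge1$, consider the means and variances of windows of the orbit,

$$\bar x_k=\frac1n\sum_{i=k}^{k+n-1}T^ix,\qquad V_k=\frac1n\sum_{i=k}^{k+n-1}\|T^ix-\bar x_k\|^2 . \tag{1.3}$$

Put $W_{n,m}(x):=\bar x_k$, where $k$ is the first minimizer of $V_k-V_{k+1}$ in $\{0,\dots,m-1\}$. This costs $m+n-1$ evaluations of $T$. For integers $N\ge1$ and $K\ge0$, set

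$$q=N^{-2^{-K-1}},\qquad \nu_j=8^{-j}Nq^{2^{j-1}},\qquad n_j=\lceil\nu_j\rceil,\qquad m_j=\lceil2^{-j-2}N\rceil , \tag{1.4}$$

and let $P$ be the number of indices $j\in\{1,\dots,K\}$ with $\nu_j>1$. Define

$$(\textbf{Algorithm 1})\quad\begin{cases} w_0=x,\\ w_j=W_{n_j,m_j}(w_{j-1}),\quad j=1,\dots,P,\\ Q_{N,K}(x)=T^{\lfloor N/4\rfloor}w_P. \end{cases} \tag{1.5}$$

We prove that Algorithm 1 has residual $O(N^{-1+2^{-K-1}})$, uniformly in $K$. We also prove that, in infinite dimension and with step sizes at most $2\mu$, no deterministic method with $N$ plain steps and $K$ corrections has a better worst-case order. The optimal rates are therefore as follows.

| Corrections $K$ | $0$ | $1$ | $2$ | $3$ | $\ge\log_2\log_2N$ |
|---|---|---|---|---|---|
| Optimal residual | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-7/8}$ | $N^{-15/16}$ | $N^{-1}$ |

**Remark 1.1.** In the lower bound, a correction may be any function of the past. It may be an inertial step, a viscosity step or an Anderson extrapolation with unlimited memory. Algorithm 1 uses only averaging, and it does not use the second stage of (1.2).

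Section 2 fixes the model and recalls some tools. Section 3 proves the two bounds and treats a viscosity version. Section 4 contains applications, and Section 5 concludes.

## 2. Preliminaries

The operator $A$ is $\mu$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y$. We write $\mathbf{Fix}(T)$ for the fixed point set of $T$ and $\mathbf{proj}_\Omega$ for the metric projection onto $\Omega$. Accuracy is measured by

$$r(x):=\|x-\Gamma_\mu x\|.$$

For $y=\Gamma_\mu x$ we have $(x-y)/\mu-Ax+Ay\in Ay+By$. Since $Id-\mu A$ is nonexpansive, it follows that $\operatorname{dist}(0,Ay+By)\le r(x)/\mu$.

**Definition 2.1.** A *plain step* replaces the current point $x$ by $x^+$, where

$$z=\alpha x+(1-\alpha)\Gamma_\lambda x,\qquad x^+=\beta x+(1-\beta)\Gamma_\lambda z, \tag{2.1}$$

with $\alpha,\beta\in[0,1]$ and $\lambda\in(0,2\mu]$. The step reveals $Ax$ and $Az$. A *correction* replaces the current point by any point of $\mathcal H$.

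An *$(N,K)$-method* starts at $0$, performs at most $N$ plain steps and at most $K$ corrections in any order, and returns its current point. It knows $B$, $\mu$ and a number $R>0$ with $\operatorname{dist}(0,\Omega)\le R$. It learns about $A$ only through the revealed values. All its decisions, including the parameters in (2.1) and the times of the corrections, are arbitrary deterministic functions of the information obtained so far.

We put

$$\mathcal E(N,K):=\inf_{(N,K)\text{-methods}}\ \sup_{A,B}\ \frac{r(\text{output})}{R},$$

where the supremum is over all problems (1.1) with $\operatorname{dist}(0,\Omega)\le R$.

Starting at $0$ is only a normalization. The ordinary forward-backward step is (2.1) with $\alpha=1$ and $\beta=0$. Every deterministic algorithm that evaluates $A$ at most $N$ times can be written as an $(N,N+1)$-method.

**Lemma 2.2.** [21, 22] *For $0<\lambda<2\mu$, the map $T=\Gamma_\lambda$ satisfies $\mathbf{Fix}(T)=\Omega$ and*

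$$\|Tx-Ty\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\quad\text{for all }x,y\in\mathcal H, \tag{2.2}$$

*with $\kappa=1-\lambda/(2\mu)$.*

**Lemma 2.3.** [21] *If $T:\mathcal H\to\mathcal H$ is nonexpansive and $x_k-Tx_k\to0$, then every weak sequential cluster point of $(x_k)$ lies in $\mathbf{Fix}(T)$.*

**Lemma 2.4.** [23, Lemma 2.5] *Let $s_k\ge0$ satisfy $s_{k+1}\le(1-t_k)s_k+t_kb_k$, where $t_k\in[0,1]$, $\sum_kt_k=\infty$ and $\limsup_kb_k\le0$. Then $s_k\to0$.*

## 3. Main results

**Theorem 3.1.** *Let $\mathcal H$ be infinite-dimensional. For all $N\ge1$ and $K\ge0$,*

$$2^{-34}\,N^{-1+2^{-K-1}}\le\mathcal E(N,K)\le2000\,N^{-1+2^{-K-1}}.$$

*Consequently, for a sequence $K=K(N)$, one has $\mathcal E(N,K)=O(1/N)$ if and only if $K\ge\log_2\log_2N-O(1)$.*

The upper bound is Theorem 3.4 with $T=\Gamma_\mu$ and $\kappa=1/2$. The lower bound is Theorem 3.6. The last assertion follows because $N^{2^{-K-1}}$ is bounded exactly when $2^{-K}\log_2N$ is. We have not optimized the constants.

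### 3.1. The rate of Algorithm 1

A window mean need not have a residual of smaller order than $N^{-1/2}$. Its useful property is that the orbit starting from it spreads only like the square root of time, apart from a small drift. The next run can therefore use shorter windows, which have smaller variance.

Inequality (3.2) below is the classical tool behind Zarantonello's inequality and Baillon's ergodic theorem [24, 25]. We apply it repeatedly along the restarted orbit.

**Lemma 3.2.** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive, let $w=W_{n,m}(x)$, and let $V_0$ be as in (1.3). Then, for all $l\ge0$,*

$$\|T^lw-w\|\le\frac ln\|T^nx-x\|+\sqrt{\frac{lV_0}{m}} .$$

*Proof.* We have

$$V_k=\frac1{n^2}\sum_{0\le i<j<n}\|T^{k+i}x-T^{k+j}x\|^2 , \tag{3.1}$$

so $(V_k)$ is nonincreasing. Let $k$ be the selected index, so that $w=\bar x_k$. Telescoping shows that $\varepsilon:=V_k-V_{k+1}$ lies in $[0,V_0/m]$.

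For every $v\in\mathcal H$,

$$\begin{aligned}\|Tv-\bar x_{k+1}\|^2+V_{k+1}&=\frac1n\sum_{i=k}^{k+n-1}\|Tv-T^{i+1}x\|^2\\&\le\frac1n\sum_{i=k}^{k+n-1}\|v-T^ix\|^2=\|v-w\|^2+V_k .\end{aligned} \tag{3.2}$$

Moreover,

$$\|\bar x_{k+1}-w\|=\frac1n\|T^{k+n}x-T^kx\|\le a:=\frac1n\|T^nx-x\|.$$

Put $D_l=\|T^lw-w\|$ and take $v=T^lw$ in (3.2). This gives

$$D_{l+1}\le a+\sqrt{D_l^2+\varepsilon},\qquad D_0=0 .$$

Since $(la+\sqrt{l\varepsilon})^2+\varepsilon\le(la+\sqrt{(l+1)\varepsilon})^2$, induction yields $D_l\le la+\sqrt{l\varepsilon}$. □

The next lemma shows that the last run needs no averaging.

**Lemma 3.3.** *Let $T$ satisfy (2.2) with $\kappa>0$. Let $x\in\mathcal H$, $n\ge1$, $m\ge0$ and $D=\max_{0\le l\le n}\|T^lx-x\|$. Then*

$$\|T^{m+1}x-T^mx\|\le\frac Dn+\frac{D}{\sqrt{\kappa(m+1)}} .$$

*Proof.* Put $g_k=T^{k+1}x-T^kx$. For $0\le l<n$, apply (2.2) to the pairs $(T^{k+l}x,T^kx)$ and sum over $k$. We obtain

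$$\kappa\sum_{k=0}^m\|g_{k+l}-g_k\|^2\le D^2.$$

Next, write

$$g_k=\frac{T^{k+n}x-T^kx}{n}+\frac1n\sum_{l=0}^{n-1}(g_k-g_{k+l}).$$

The first term has norm at most $D/n$. Since $\|g_k\|$ is nonincreasing, Minkowski's inequality gives

$$\sqrt{m+1}\,\|g_m\|\le\Big(\sum_{k=0}^m\|g_k\|^2\Big)^{1/2}\le\sqrt{m+1}\,\frac Dn+\frac D{\sqrt\kappa}. \qquad\square$$

**Theorem 3.4.** *Let $\mathcal H$ be any real Hilbert space, and let $T:\mathcal H\to\mathcal H$ satisfy (2.2) with $\kappa>0$ and $\mathbf{Fix}(T)\ne\emptyset$. Algorithm 1 uses at most $N$ evaluations of $T$ and at most $K$ corrections. Its output $y=Q_{N,K}(x)$ satisfies, for every $p\in\mathbf{Fix}(T)$,*

$$\|y-p\|\le\|x-p\|,\qquad\|y-Ty\|\le C_\kappa\,\|x-p\|\,N^{-1+2^{-K-1}},$$

*where $C_\kappa=500(1+2/\sqrt\kappa)$.*

*Proof.* The sequence $(\nu_j)$ decreases, so $\nu_j>1$ for $j\le P$. For these $j$,

$$m_j+n_j-1\le2^{-j-2}N+2\nu_j\le(2^{-j-2}+2\cdot8^{-j})N .$$

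The total number of evaluations is therefore at most $(\frac14+\frac27+\frac14)N\le N$. There are $P\le K$ corrections. Every closed ball centred at $p$ is convex and invariant under $T$, which proves the first inequality.

For $1\le j\le P+1$, define

$$a_j=\frac1{n_j}\max_{0\le l\le n_j}\|T^lw_{j-1}-w_{j-1}\| .$$

Then $a_1\le2\|x-p\|/\nu_1=16\|x-p\|/(Nq)$.

Fix $j\le P$, and let $V_0$ be the first window variance of the orbit of $w_{j-1}$. By nonexpansiveness, every distance in (3.1) is at most $n_ja_j$. As $n_j\ge2$,

$$V_0\le\frac{n_j(n_j-1)}2a_j^2\le(n_j-1)^2a_j^2\le\nu_j^2a_j^2 .$$

By (1.4), $\nu_j^2/\nu_{j+1}=8^{1-j}N$. Lemma 3.2 now gives

$$a_{j+1}\le a_j+\sqrt{\frac{V_0}{m_jn_{j+1}}}\le a_j\Big(1+\frac{\nu_j}{\sqrt{m_j\nu_{j+1}}}\Big)\le a_j\big(1+\sqrt{32}\cdot2^{-j}\big). \tag{3.3}$$

The first four factors $1+\sqrt{32}\cdot2^{-j}$ have product less than $21.4$. The remaining ones have product at most $e^{\sqrt{32}/16}<1.43$. Hence

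$$a_{P+1}\le31a_1\le\frac{500\|x-p\|}{Nq}.$$

If $P<K$, then $\nu_{P+1}\le1$. If $P=K$, then $\nu_{P+1}=8^{-K-1}\sqrt N$. In both cases $n_{P+1}\le\sqrt N$. Apply Lemma 3.3 to $w_P$ with $n=n_{P+1}$ and $m=\lfloor N/4\rfloor$. Since $m+1\ge N/4$, we get $\|y-Ty\|\le a_{P+1}(1+2/\sqrt\kappa)$. Finally, $Nq=N^{1-2^{-K-1}}$. □

**Remark 3.5.** A direct implementation of $W_{n,m}$ stores a window of iterates. One may instead draw $k$ uniformly from $\{0,\dots,m-1\}$ before each run and keep only a running sum. Conditionally on the earlier runs, $\mathbb E(V_k-V_{k+1})\le V_0/m$. By Minkowski's inequality, the recursion $a_{j+1}\le a_j(1+\sqrt{32}\cdot2^{-j})$ then holds for $(\mathbb Ea_j^2)^{1/2}$. This randomized version satisfies the residual bound of Theorem 3.4 in root mean square and stores a constant number of vectors.

### 3.2. The lower bound

**Theorem 3.6.** *Let $\mathcal H$ be infinite-dimensional, and let $\mu,R>0$, $N\ge1$ and $K\ge0$. For every $(N,K)$-method there is a problem (1.1), with $B=0$ and $\operatorname{dist}(0,\Omega)\le R$, on which its output $y$ satisfies*

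$$r(y)\ge2^{-34}R\,N^{-1+2^{-K-1}} .$$

*This remains true if the method is granted one more correction after its last plain step.*

The hard map has $K+2$ levels. On each level, plain steps transport a pulse along a sequence space and barely approach the centre of that level. The next level is switched on only near this centre. Hence an uninterrupted run of plain steps discovers only one new level. The levels are placed in $\mathcal H$ by the resisting oracle technique of Nemirovski and Yudin [26].

*Proof.* We construct a nonexpansive map $U$ with a fixed point of norm at most $R$, and take $A=(Id-U)/(2\mu)$. Then $A$ is $\mu$-inverse strongly monotone, $\Omega=\mathbf{Fix}(U)$, and

$$\Gamma_\lambda=(1-t)Id+tU\ \text{ with }t=\frac{\lambda}{2\mu}\in(0,1],\qquad r(x)=\tfrac12\|x-Ux\| .$$

Put $J=K+1$, $q=N^{-2^{-J}}$ and $M=2^{22}$. We must achieve $r(y)\ge2^{-34}R/(Nq)$.

**Step 1: The case $q>1/(16M)$.** Here the known $1/N$ bound suffices; compare [13]. We include the argument.

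Let $n=2N+1$. List the evaluation points followed by the output as $v_1,\dots,v_n$, repeating the output if necessary. When $v_i$ is announced, choose a unit vector $e_i$ orthogonal to $v_1,\dots,v_i$ and to the earlier $e$'s. On the span of $e_1,\dots,e_n$, let

$$U(u_1,\dots,u_n)=(b,u_1,\dots,u_{n-1}),\qquad b=R/\sqrt n,$$

and let $U$ act as the identity on the orthogonal complement.

The value $Uv_i$ depends only on $v_i$ and $e_1,\dots,e_i$, so the construction is consistent. The map is nonexpansive, and its fixed point $(b,\dots,b)$ has norm $R$. Since $y\perp e_n$, the $n$ coordinates of $Uy-y$ sum to $b$. Therefore

$$r(y)\ge\frac b{2\sqrt n}\ge\frac R{6N}\ge\frac{R}{96MNq},$$

which is sufficient. From now on, assume $q\le1/(16M)$.

**Step 2: The levels.** For $1\le j\le J+1$, set

$$\Lambda_j=M8^jNq^{2^{j-1}},\qquad L_j=\lceil\Lambda_j\rceil,\qquad\rho=1-\frac1{16N},\qquad\delta=\frac R{4\Lambda_1}.$$

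We have $\Lambda_1\le N/2$, $\Lambda_{j+1}\le\Lambda_j/2$ and $\Lambda_{J+1}=M8^{J+1}$. Thus $L_j\le2\Lambda_j$ and $N\ge L_1\ge\dots\ge L_{J+1}$. For $j\le J$ we have $q^{2^{j-1}}\ge N^{-1/2}$, and

$$L_j\ge M8^j\sqrt N,\qquad\frac{L_{j+1}}{L_j^2}\le\frac{2\Lambda_{j+1}}{\Lambda_j^2}=\frac{16}{8^jMN}. \tag{3.4}$$

Let $X_j$ be the real space $\ell^2(\{1,2,\dots\})$ with the Hilbert norm

$$\|v\|_j^2=2\sum_{l\le L_j}v_l^2+\sum_{l>L_j}v_l^2 .$$

Write $S$ for the right shift and $\mathbf e_l$ for the coordinate sequences. The centre of level $j$ is

$$p_j=\delta\sqrt{L_j}\,(\rho,\rho^2,\dots,\rho^{L_j},0,0,\dots).$$

It satisfies

$$(Id-\rho S)p_j=\rho\,\delta\sqrt{L_j}\,(\mathbf e_1-\rho^{L_j}\mathbf e_{L_j+1}). \tag{3.5}$$

In $X=X_1\oplus\dots\oplus X_{J+1}$, the point $p=(p_j)$ has

$$\|p\|^2\le2\delta^2\sum_jL_j^2\le\frac{32}3\delta^2\Lambda_1^2\le R^2.$$

We measure distance from $p_j$ in a single frequency band. With $\hat v(\omega)=\sum_lv_le^{\mathrm il\omega}$, define the seminorm

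$$|v|_j=\Big(\frac1{2\pi}\int_{I_j}|\hat v(\omega)|^2\,d\omega\Big)^{1/2},\qquad I_j=\Big[\frac1{2L_j},\frac1{L_j}\Big].$$

Parseval's identity gives $|v|_j\le\|v\|_j$.

The shift multiplies $\hat v$ by $e^{\mathrm i\omega}$. On $I_j$ we have $\rho\sin\omega\le|1-\rho e^{\mathrm i\omega}|\le1-\rho+\omega$, and hence

$$\frac{|v|_j}{4L_j}\le|(Id-\rho S)v|_j\le\frac{2|v|_j}{L_j}. \tag{3.6}$$

Since $\rho^{L_j}\cos1\ge\frac{15}{16}\cos1>\frac12$, we also have $\operatorname{Re}\hat p_j\ge\delta L_j^{3/2}/2$ on $I_j$. Therefore

$$|p_j|_j\ge\frac{\delta L_j}{\sqrt{16\pi}}\ge\frac{\delta L_j}8 . \tag{3.7}$$

For $x=(x^1,\dots,x^{J+1})\in X$, put

$$d_j(x)=\frac{|x^j-p_j|_j}{|p_j|_j},\qquad G_j(x)=\max_{i\le j}d_i(x).$$

By (3.7) and the ordering of the $L_i$, the function $G_j$ is $8/(\delta L_j)$-Lipschitz. Note that $d_j(x)=1$ whenever $x^j=0$.

**Step 3: The map.** Let $N_1,\dots,N_J$ be nonnegative integers with sum at most $N$. They will be the lengths of the method's runs. Define $\sigma_0=1$ and

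$$\tau_j=\sigma_{j-1}-2^{-j-3}-\frac{N_j}{4N},\qquad\sigma_j=\tau_j-2^{-j-3}\qquad(1\le j\le J).$$

Then $1=\sigma_0>\tau_1>\sigma_1>\dots>\tau_J>\sigma_J\ge\frac12$. Define switches by $\varphi_1=1$ and

$$\varphi_{j+1}(x)=\min\big\{1,\max\{0,\,2^{j+3}(\tau_j-G_j(x))\}\big\}.$$

Thus $\varphi_{j+1}=0$ where $G_j\ge\tau_j$, and $\varphi_{j+1}=1$ where $G_j\le\sigma_j$. Finally, set

$$(Ux)^j=\rho Sx^j+\varphi_j(x)(Id-\rho S)p_j\qquad(1\le j\le J+1). \tag{3.8}$$

All switches equal $1$ at $p$, so $Up=p$. The first $j$ components of $Ux$ depend only on $x^1,\dots,x^j$ and on $N_1,\dots,N_{j-1}$.

We check that $U$ is nonexpansive. For $v\in X_j$, $s\in\mathbb R$ and $L=L_j$,

$$\begin{aligned}\|Sv+s(\mathbf e_1-\rho^L\mathbf e_{L+1})\|_j^2&=2s^2+2\sum_{l<L}v_l^2+(v_L-\rho^Ls)^2+\sum_{l>L}v_l^2\\&\le\|v\|_j^2+4s^2 .\end{aligned}$$

Apply this with $v=x^j-\tilde x^j$ and $s=\delta\sqrt{L_j}\,(\varphi_j(x)-\varphi_j(\tilde x))$. The function $\varphi_{j+1}$ is $2^{j+6}/(\delta L_j)$-Lipschitz. By (3.5) and (3.4),

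$$\begin{aligned}\|Ux-U\tilde x\|^2&\le\rho^2\Big(1+2^{14}\sum_{j=1}^J4^j\frac{L_{j+1}}{L_j^2}\Big)\|x-\tilde x\|^2\\&\le\rho^2\Big(1+\frac1{16N}\Big)\|x-\tilde x\|^2\le\|x-\tilde x\|^2 .\end{aligned}$$

**Step 4: One run cannot switch on the next level.** Fix $j\le J$. We claim the following.

> *Suppose that $N_j$ consecutive plain steps start at a point whose $j$-th component is zero. Then $G_j\ge\tau_j$ at all the points $x,z,x^+$ of these steps.*

Only the first $j$ components are involved. We use two estimates for a step (2.1).

The first holds for all values of the switches. For $i\le j$, (3.8) gives $(Ux-x)^i=(Id-\rho S)(\varphi_i(x)p_i-x^i)$. By (3.6),

$$|(Ux-x)^i|_i\le\frac2{L_j}\,(1+d_i(x))\,|p_i|_i ,$$

and the same holds at $z$. Now

$$z-x=(1-\alpha)t(Ux-x),\qquad x^+-x=(1-\beta)\big(z-x+t(Uz-z)\big).$$

The first identity implies $1+d_i(z)\le2(1+d_i(x))$. Consequently,

$$|d_i(u)-d_i(x)|\le\frac6{L_j}(1+d_i(x))\qquad\text{for }u\in\{z,x^+\},\ i\le j. \tag{3.9}$$

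Put $\eta=12/L_j$. It follows from (3.9) that $G_j(u)\ge\min\{1,G_j(x)\}-\eta$. If $G_j(x)\le1$, it also follows that $G_j(u)\le G_j(x)+\eta$.

The second estimate applies when $G_j(x)\le\sigma_{j-1}-\eta$. Then $G_j\le\sigma_{j-1}$ at both $x$ and $z$, so $\varphi_1=\dots=\varphi_j=1$ at both points. For $u\in\{z,x^+\}$ and $i\le j$, this gives

$$u^i-p_i=\pi(\rho S)(x^i-p_i),$$

where $\pi$ is a polynomial of degree at most $2$ whose coefficients are nonnegative and sum to $1$. For $\omega\in I_i$, (3.4) yields

$$\operatorname{Re}\pi(\rho e^{\mathrm i\omega})\ge\rho^2\cos2\omega\ge1-\frac1{8N}-\frac2{L_i^2}\ge1-\frac1{4N}.$$

Hence, in this case,

$$G_j(u)\ge\Big(1-\frac1{4N}\Big)G_j(x)\ge G_j(x)-\frac1{4N}. \tag{3.10}$$

The run starts with $G_j\ge d_j=1$. A step taken from $G_j(x)>\sigma_{j-1}-\eta$ produces points with $G_j\ge\sigma_{j-1}-2\eta$. Every other step obeys (3.10). By induction, the points produced by the $l$-th step satisfy

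$$G_j\ge\sigma_{j-1}-2\eta-\frac l{4N}.$$

Since $2\eta\le2^{-j-3}$ by (3.4), the claim follows.

**Step 5: Placing the levels in $\mathcal H$.** The $K$ corrections divide the plain steps into $J$ runs, some possibly empty. If fewer corrections are used, append empty runs. Fix mutually orthogonal infinite-dimensional closed subspaces $\mathcal H_1,\dots,\mathcal H_{J+1}$ of $\mathcal H$.

When the method announces the starting point $w_j$ of run $j$, identify $X_j$ isometrically with a closed subspace of

$$\mathcal H_j\cap\{w_1,\dots,w_j\}^\perp .$$

During this run, answer using the map that acts by (3.8) on $X_1\oplus\dots\oplus X_j$ and as the identity on the orthogonal complement. This map is already determined, since it involves only $N_1,\dots,N_{j-1}$. When the run ends, let $N_j$ be its length.

Let $w_{J+1}=y$ be the output, which may be any point, and place $X_{J+1}$ by the same rule. The final map $U$ acts by (3.8) on $X$ and as the identity on $X^\perp$. It is nonexpansive and fixes $p$.

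We verify that $U$ reproduces every answer. An evaluation point $x$ of run $j$ lies in $w_j+(X_1\oplus\dots\oplus X_j)$, so $x^i=0$ for $i>j$. Since $w_j\perp X_j$, Step 4 gives, for $i>j$,

$$G_{i-1}(x)\ge G_j(x)\ge\tau_j\ge\tau_{i-1}.$$

Thus $\varphi_i(x)=0$ and $(Ux)^i=0=x^i$ for $i>j$, as in the answer given. The method is deterministic, so it returns $y$ on the problem defined by $U$.

**Step 6: The residual.** We have $d_{J+1}(y)=1$. Let $i$ be the least index with $d_i(y)>\frac12$. Either $i=1$ or $G_{i-1}(y)\le\frac12\le\sigma_{i-1}$. In both cases $\varphi_i(y)=1$, and so

$$(y-Uy)^i=(Id-\rho S)(y^i-p_i).$$

By (3.6) and (3.7),

$$r(y)\ge\frac12\cdot\frac1{4L_i}\cdot\frac12\cdot\frac{\delta L_i}8=\frac\delta{128}=\frac{2^{-34}R}{Nq}. \qquad\square$$

**Remark 3.7.** For $K=0$, Theorem 3.6 says that no deterministic post-processing of a single run improves the worst-case order $N^{-1/2}$. In particular, the $1/N$ bound for Cesàro means of affine nonexpansive maps does not extend to nonlinear maps. One correction helps only if further steps follow it.

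### 3.3. A viscosity version

Put $K_N=\lceil\log_2\log_2(2N)\rceil$ and $Q_N=Q_{N,K_N}$. Then $N^{2^{-K_N-1}}\le\sqrt2$. We apply the inertial and viscosity terms of (1.2) only between calls of $Q_N$:

$$(\textbf{Algorithm 2})\quad\begin{cases} w_k=x_k+\theta_k(x_k-x_{k-1}),\\ y_k=\gamma_kf(x_k)+(1-\gamma_k)w_k,\\ x_{k+1}=Q_{2^k}(y_k),\qquad k\ge1. \end{cases}$$

**Theorem 3.8.** *Let $T=\Gamma_\lambda$ with $0<\lambda<2\mu$, let $f:\mathcal H\to\mathcal H$ be a contraction with constant $c\in[0,1)$, and let $x_0,x_1\in\mathcal H$. Assume that $\gamma_k\in(0,1]$ and $\theta_k\ge0$ satisfy:*

(i) *$\gamma_k\to0$ and $\sum_k\gamma_k=\infty$;*

(ii) *$\frac{\theta_k}{\gamma_k}\|x_k-x_{k-1}\|\to0$.*

*Then $(x_k)$ converges strongly to the unique point $\bar x=\mathbf{proj}_\Omega f(\bar x)$. After $n$ evaluations of $T$, Algorithm 2 has made $O(\log n\,\log\log n)$ corrections, and its latest outer iterate satisfies $\|x_k-Tx_k\|=o(1/n)$.*

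*Proof.* The point $\bar x$ exists and is unique because $\mathbf{proj}_\Omega f$ is a contraction. Put $t_k=(1-c)\gamma_k$ and $\varepsilon_k=\theta_k\|x_k-x_{k-1}\|=o(\gamma_k)$. We can write

$$y_k-\bar x=v_k+\gamma_k(f(\bar x)-\bar x),\qquad\|v_k\|\le(1-t_k)\|x_k-\bar x\|+\varepsilon_k .$$

Theorem 3.4 gives

$$\|x_{k+1}-\bar x\|\le\|y_k-\bar x\|,\qquad\|x_{k+1}-Tx_{k+1}\|\le\sqrt2\,C_\kappa2^{-k}\|y_k-\bar x\| . \tag{3.11}$$

In particular, $\|x_{k+1}-\bar x\|\le(1-t_k)\|x_k-\bar x\|+O(t_k)$, so $(x_k)$ and $(y_k)$ are bounded. It follows that $y_k-x_k\to0$ and $x_k-Tx_k\to0$. By Lemma 2.3 and the characterization of the projection,

$$\limsup_k\langle f(\bar x)-\bar x,\,y_k-\bar x\rangle\le0.$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ now gives

$$\|x_{k+1}-\bar x\|^2\le(1-t_k)\|x_k-\bar x\|^2+o(\gamma_k)+2\gamma_k\langle f(\bar x)-\bar x,\,y_k-\bar x\rangle .$$

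Lemma 2.4 shows that $x_k\to\bar x$. Hence $y_k\to\bar x$, and (3.11) gives $\|x_k-Tx_k\|=o(2^{-k})$.

Outer iteration $k$ uses between $\lfloor2^{k-2}\rfloor$ and $2^k$ evaluations, and at most $1+\lceil\log_2(k+1)\rceil$ corrections. Thus $n$ is of order $2^k$, and $O(k\log k)$ corrections have been made. □

## 4. Applications

### 4.1. Convex minimization problems

Let $F=h+g$ have a minimizer, where $h:\mathcal H\to\mathbb R$ is convex with a $(1/\mu)$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. By the Baillon–Haddad theorem [21], minimizing $F$ is problem (1.1) with $A=\nabla h$ and $B=\partial g$. Theorems 3.4 and 3.8 therefore apply.

For objective values, the dependence on $K$ is very different: the accelerated order $1/N^2$ requires a number of corrections proportional to $N$. The proof adapts the acceleration argument of [27, 28] and the smoothed maximum construction of [26, 29].

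**Theorem 4.1.** *Let $\mathcal H$ be infinite-dimensional and $0\le K<N$. Over the above problems with $\operatorname{dist}(0,\Omega)\le R$, the best worst-case value of $F(\mathrm{output})-\min F$ among $(N,K)$-methods lies between*

$$\frac{R^2}{56\mu N(K+1)}\qquad\text{and}\qquad\frac{4R^2}{\mu N(K+1)} .$$

*Proof.* Scale $F$ so that $\mu=1$, and put $J=K+1$.

*Upper bound.* Let $T=\Gamma_1$ and $m=\lfloor N/J\rfloor\ge N/(2J)$. By [28, Lemma 2.3],

$$2(F(Tx)-F(v))\le\|x-v\|^2-\|Tx-v\|^2$$

for $x\in\mathcal H$ and $v\in\operatorname{dom}g$. In particular, $F$ does not increase along orbits. Summing over $m$ steps gives

$$2m(F(T^mx)-F(v))\le\|x-v\|^2-\|T^mx-v\|^2 . \tag{4.1}$$

Set $t_j=(j+1)/2$, $y_0=z_0=0$, and

$$w_j=(1-t_j^{-1})y_{j-1}+t_j^{-1}z_{j-1},\qquad y_j=T^mw_j,\qquad z_j=y_{j-1}+t_j(y_j-y_{j-1}).$$

Computing $y_J$ takes at most $N$ plain steps and $K$ corrections.

Let $p$ be a minimizer with $\|p\|\le R$, and put $\Delta_j=F(y_j)-F(p)$. Use (4.1) with $x=w_j$ and $v=(1-t_j^{-1})y_{j-1}+t_j^{-1}p$. By convexity,

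$$2m\big(t_j^2\Delta_j-t_j(t_j-1)\Delta_{j-1}\big)\le\|z_{j-1}-p\|^2-\|z_j-p\|^2,$$

where the term with $\Delta_0$ is absent. Since $t_j(t_j-1)\le t_{j-1}^2$, summation gives $\Delta_J\le R^2/(2mt_J^2)\le4R^2/(NJ)$.

*Lower bound.* Put $D=R/\sqrt{J+1}$ and $b=D/(14N)$. Take $g=0$ and

$$h(x)=\min_v\big\{\psi(v)+\tfrac12\|v-x\|^2\big\},\qquad\psi(v)=b\max\Big\{-D,\ \max_{i\le J+1}(\langle v,e_i\rangle-s_i)\Big\},$$

with orthonormal vectors $e_i$ and numbers $s_i\ge0$ chosen below. Since $\psi$ is convex and $b$-Lipschitz, $\nabla h$ is $1$-Lipschitz, $\|\nabla h\|\le b$ and $h\ge\psi-b^2/2$. The minimum defining $h(x)$ is attained at $x-\nabla h(x)$, within distance $b$ of $x$. Also, $\min h=-bD$ is attained at $-D\sum_ie_i$, which has norm $R$.

Define the runs, their lengths $N_j$ and the points $w_1,\dots,w_{J+1}$ as in Step 5 of the proof of Theorem 3.6. Choose $e_j\perp w_1,\dots,w_j$, and set $s_1=0$ and $s_{j+1}=s_j+(4N_j+2)b$. During run $j$, answer with the terms $i>j$ omitted from $\psi$.

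The evaluation points of this run lie in $w_j+\operatorname{span}\{e_1,\dots,e_j\}$, within distance $4bN_j$ of $w_j$. If $v$ is within distance $b$ of such a point and $i>j$, then

$$\langle v,e_j\rangle-s_j\ge-(4N_j+1)b-s_j=b-s_{j+1}\ge\langle v,e_i\rangle-s_i .$$

Thus the omitted terms do not affect the answers.

The output $y$ is orthogonal to $e_{J+1}$, and $s_{J+1}\le6Nb$. Therefore

$$h(y)-\min h\ge bD-7Nb^2=\frac{R^2}{28N(J+1)}\ge\frac{R^2}{56NJ}. \qquad\square$$

### 4.2. Error bounds and image restoration problems

Under an error bound, Theorem 3.4 also improves the dependence of linear convergence on the condition number.

**Corollary 4.2.** *Let $T$ satisfy (2.2) with $\kappa>0$, and let $p\in\mathbf{Fix}(T)$, $x_0\in\mathcal H$ and $E\ge1$. Assume that*

$$\operatorname{dist}(x,\mathbf{Fix}(T))\le E\|x-Tx\|\quad\text{whenever }\|x-p\|\le\|x_0-p\| .$$

*If $N^{1-2^{-K-1}}\ge2C_\kappa E$, then the sequence $x_{k+1}=Q_{N,K}(x_k)$ satisfies*

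$$\operatorname{dist}(x_k,\mathbf{Fix}(T))\le2^{-k}\operatorname{dist}(x_0,\mathbf{Fix}(T)).$$

*Proof.* By Theorem 3.4, the sequence stays in the given ball, and

$$\|x_{k+1}-Tx_{k+1}\|\le\frac{\operatorname{dist}(x_k,\mathbf{Fix}(T))}{2E}.$$

Now apply the error bound at $x_{k+1}$. □

Halving the distance thus takes $O(E^2)$ steps with no correction, $O(E^{4/3})$ steps with one correction, and $O(E)$ steps with $\log_2\log_2(2E)+O(1)$ corrections. The implied constants depend only on $\kappa$.

For example, consider anisotropic total variation deblurring,

$$\min_{x\in\mathbb R^s}\ \tfrac12\|\mathbf Hx-y\|_2^2+\epsilon\|\mathbf Dx\|_1,$$

where $\mathbf H$ is a blurring matrix, $\mathbf D$ is a discrete gradient and $\epsilon>0$. Take the primal-dual map $T$ of Chambolle and Pock [30], with extrapolation parameter $1$ and positive step sizes whose product is less than $\|\mathbf D\|^{-2}$. It satisfies (2.2) with $\kappa=1$ in an equivalent Hilbert norm [31]. It has a fixed point and is piecewise affine, so Robinson's theorem [32] gives an error bound on every bounded set. Theorem 3.4 and Corollary 4.2 therefore apply. The underlying solver is unchanged and is only restarted from averages of its own iterates.

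## 5. Conclusions

For cocoercive monotone inclusions in infinite dimension, the optimal deterministic residual with $N$ plain steps and $K$ corrections is of order $N^{-1+2^{-K-1}}$, uniformly in both parameters. The order $1/N$ therefore needs only about $\log_2\log_2N$ corrections, and this number cannot be reduced by more than an additive constant. Strong convergence to the viscosity solution can be retained with few corrections. Objective values in convex minimization require a number of corrections proportional to $N$ for full acceleration.

Our upper constant is much larger than that of Halpern's iteration, and we make no claim about numerical performance. The sharp constants, lower bounds for randomized methods, and the best rate with averaging windows fixed in advance are left open.
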